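# Beyond Linear Rules: Optimal Regret over All Estimators when Combining Experimental with Observational Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Epanomeritakis and Viviano (2025) choose experiments to complement observational evidence whose bias has unknown size. For linear estimators, they show that regret relative to an oracle who knows the bias bound is the larger of a variance ratio and a bias ratio. We remove the restriction to linear estimators, for both the researcher and the oracle. Under their assumptions, which specify only means and covariances, and for a symmetric bias set, every estimator is weakly dominated by one linear estimator at all bias bounds simultaneously. Their formula, minimized over weights, is therefore the exact optimal regret. The proof constructs least favorable errors by free convolution. When the tails of the errors are restricted, we give the formula that replaces theirs, with a sharp leading constant. A bound on any moment above the second can make their design worse than the best design by an arbitrarily large factor.

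## 1 Introduction

An affordable experiment often identifies only part of a policy effect. The remainder must be taken from external estimates, which may be confounded or drawn from another population. The researcher must then decide which experiment to run without knowing how biased those estimates are.

Epanomeritakis and Viviano (2025), henceforth EV, evaluate this decision by proportional regret. This is the largest ratio, over bias bounds $B$, of the researcher's worst-case mean-squared error to that of an oracle who knows $B$. Their Theorem 1 shows that a linear estimator with variance $\alpha$ and bias sensitivity $\beta$ has regret
$$\max\{\alpha/\alpha^\star,\ \beta/\beta^\star\},$$
where $\alpha^\star$ and $\beta^\star$ are the smallest feasible values. The theorem restricts both parties to linear rules. It excludes pre-tests, thresholding, and any other rule that learns about the bias from disagreement between estimates. For such rules EV give upper and lower bounds under normality, which need not match.

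Our main contribution is an exact solution over all estimators in the model of EV's Theorem 1. Section 3 shows that for any estimator there is a single linear estimator whose worst-case risk is no larger at any $B$. The optimal regret thus equals EV's expression minimized over weights, in every dimension and for every menu of designs. Because the whole risk curve is dominated, linear rules also suffice for additive regret and for every other criterion that is monotone in this curve.

For example, take a possibly biased estimate with variance one, efficient when its bias is zero, and an unbiased estimate with variance $\Gamma$. With normal errors, thresholding has regret of order $\log\Gamma$. With only the covariance matrix known, we find that the optimal regret is exactly $\Gamma$.

Section 4 studies the cases in between. For general restrictions on the tails of the errors, we bound the optimal regret from both sides in finite samples. The ratio of the bounds tends to one when the cost of adapting the estimator dominates the cost of committing to a design. In the example, a bounded $k$th moment gives regret asymptotic to an explicit constant times $\Gamma^{2/k}$. Section 5 extends the exact result to bounded kurtosis and to sample averages. Section 6 shows that tail information can change the choice of experiment.

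**Related literature.** With normal errors and a known convex parameter set, affine rules are nearly minimax (Ibragimov and Khasminskii, 1984; Donoho, 1994). We borrow the hardest one-dimensional subproblem and the modulus of continuity from that work. With an unknown bound, nonlinear rules can do much better under normality. See Bickel (1984) and Armstrong, Kline and Sun (2024) for biased estimators, and Lepski (1990), Brown and Low (1996) and Cai and Low (2005) for linear functionals. Recent work studies adaptation to an unknown degree of concern about misspecification (Andrews, Li and Shang, 2026) and to several biased sources (Chakraborty and Maity, 2026). We ask instead what is attainable when the error distribution is also unknown.

Our proof needs errors that make the posterior mean linear under a prescribed, non-Gaussian prior. With errors independent of the signal, this requires a matching condition on characteristic functions (Akyol, Viswanatha and Rose, 2012; see also Ernst, Kagan and Rogers, 2022). We require only a fixed conditional mean and variance, and then no such condition is needed. Our coupling is the Markov kernel of Biane (1998) for the free convolution powers of Nica and Speicher (1996). We write it using the link between those powers and semicircular convolution (Belinschi and Nica, 2008). Février, Nica and Szpojankowski (2024) compute conditional expectations for couplings of this kind. These tools are known, and our contribution is the domination theorem obtained from them. The estimator in Section 4 adapts the interval-intersection idea of optimal recovery (Micchelli and Rivlin, 1977) and of Lepski's method.

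## 2 Setup

### 2.1 Observational and experimental estimates

A design $d=(\mathcal E,\Sigma)$ in a feasible set $\mathcal D$ specifies a set of experiments and a covariance matrix. The vector $S\in\mathbb R^n$ stacks $p_o$ observational and $|\mathcal E|$ experimental estimates. For $b\in\mathbb R^{p_o}$ write $\bar b=(b,0)\in\mathbb R^n$. Let $|y|_\Sigma=(y^\top\Sigma^{-1}y)^{1/2}$.

**Assumption 1 (EV's model).** Under design $d$,
$$S=\Lambda\theta+\bar b+\varepsilon,\qquad \mathbb E[\varepsilon]=0,\qquad \mathbb V(\varepsilon)=\Sigma,$$
with $\theta\in\mathbb R^p$ and $b$ unknown. The matrix $\Lambda=\Lambda_{\mathcal E}$ is known and has full column rank. Uniformly over $\mathcal D$, $\Lambda$ is bounded and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. The target is $\tau=\omega^\top\theta$ for a known $\omega\ne0$.

This collects EV's Assumptions 1–3, omitting the known intercept of their linearized target. The bias lies in $B\mathcal C$, where $B\ge0$ is unknown and $\mathcal C$ is a known compact convex set containing zero. We call $\mathcal C$ symmetric if $\mathcal C=-\mathcal C$. This covers all norm balls and the set in EV's application.

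### 2.2 Linear estimators

A linear estimator is $a^\top S$ with $a\in\mathcal A_d=\{a:\Lambda^\top a=\omega\}$. These are EV's minimum-distance estimators with unrestricted weighting matrix. Define
$$\alpha(a)=a^\top\Sigma a,\qquad \beta(a)=\max_{u\in\mathcal C}(a^\top\bar u)^2 .$$
The worst-case risk of $a^\top S$ at radius $B$ is $\alpha(a)+B^2\beta(a)$. Put
$$L_d(B)=\min_{a\in\mathcal A_d}\{\alpha(a)+B^2\beta(a)\},\qquad R^*(B)=\inf_{d\in\mathcal D}L_d(B).$$
Let $\alpha^\star>0$ and $\beta^\star\geq 0$ be the infima of $\alpha$ and $\beta$ over designs and weights. Then
$$R^*(0)=\alpha^\star,\qquad R^*(B)\ge\alpha^\star+B^2\beta^\star,\qquad \lim_{B\to\infty}R^*(B)/B^2=\beta^\star. \tag{1}$$
With the convention $0/0=1$, EV's Theorem 1 states that
$$\sup_{B\ge0}\frac{\alpha(a)+B^2\beta(a)}{R^*(B)}=\max\left\{\frac{\alpha(a)}{\alpha^\star},\frac{\beta(a)}{\beta^\star}\right\}. \tag{2}$$

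## 3 Experimental design for arbitrary estimators

**Setting 1.** An estimator is any measurable function $\delta$ of $S$. The law of $\varepsilon$ ranges over the set $\mathcal P_d$ of all laws with mean zero and covariance $\Sigma$.

### 3.1 Objective function

**Definition 1 (Risk and regret).** Let
$$r_d(\delta,B)=\sup_{\theta,\ b\in B\mathcal C,\ P\in\mathcal P_d}\mathbb E\big[(\delta(S)-\tau)^2\big],\qquad
\mathcal R(d)=\inf_\delta\sup_{B\ge0}\frac{r_d(\delta,B)}{\inf_{d',\delta'}r_{d'}(\delta',B)} .$$

For nonlinear rules, EV describe the bias through the class $\Pi_B$ of priors satisfying
$$\mathbb E[(q^\top b)^2\mid\theta]\le B^2\max_{u\in\mathcal C}(q^\top u)^2\quad\text{for all }q.$$
We write $r_d^\Pi(\delta,B)$ for the largest mean-squared error over priors in $\Pi_B$ and conditional laws of $\varepsilon$ given $(\theta,b)$ in $\mathcal P_d$. For a linear estimator, both risks equal $\alpha+B^2\beta$.

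### 3.2 Exact solution

**Theorem 1.** *Consider Setting 1 and let Assumption 1 hold. If $\mathcal C$ is symmetric, the following hold for every $d\in\mathcal D$.*

*(i) For every estimator $\delta$ there is $a\in\mathcal A_d$ such that*
$$\alpha(a)+B^2\beta(a)\le r_d(\delta,B)\qquad\text{for all }B\ge0 .$$

*(ii) The unrestricted oracle has risk $R^*(B)$, and*
$$\mathcal R(d)=\min_{a\in\mathcal A_d}\max\left\{\frac{\alpha(a)}{\alpha^\star},\frac{\beta(a)}{\beta^\star}\right\}. \tag{3}$$

*With $r^\Pi$ in place of $r$, both statements hold without symmetry of $\mathcal C$.*

*Proof.* See Appendix A.2. ∎

The vector $a$ in (i) does not depend on $B$. It would not be enough to show that some linear rule is minimax at each $B$, since a nonlinear rule might then imitate different linear rules at different radii.

To exclude this, we must bound every weighted average of risks across radii. The weights dictate the prior on the size of the bias, so the usual Gaussian prior is unavailable. The next lemma supplies least favorable errors for any such prior.

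**Lemma 1 (Least favorable errors).** *Let $X$ take finitely many values and have mean zero and variance $s>0$. There is a joint law of $(X,Y)$, with $Y$ bounded, such that*
$$\mathbb E[Y\mid X]=X,\qquad \mathbb V(Y\mid X)=1,\qquad \mathbb E[X\mid Y]=\frac{s}{1+s}\,Y .$$
*If $X$ is symmetric and $|X|\le M$, then also $\mathbb E[(Y-X)^4\mid X]\le2+2M^2$.*

*Proof.* See Appendix A.1. ∎

**Remark 1 (Symmetry is needed for $r$).** Take a single design with $S=\theta+b+\varepsilon$, unit variance, $\tau=\theta$ and $\mathcal C=[0,1]$. The right side of (3) is one. The oracle can use $S-B/2$, with risk $1+B^2/4$. The points $(\theta,b)=(0,0)$ and $(-B,B)$ are indistinguishable. Regret $R$ therefore requires $B\le\sqrt R\,(1+\sqrt{1+B^2/4})$ for all $B$, so $R\ge4$.

**Remark 2 (Scope).** The theorem concerns functions of the reported estimates under Assumption 1 alone. It does not rule out gains from microdata, from normality, or from independence of uncorrelated estimates.

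## 4 Experimental design under tail restrictions

**Setting 2.** Let $\mathcal X$ be a set of laws on $[0,\infty)$. It contains the point mass at one and every law stochastically smaller than one of its members. For some finite $x_0$,
$$\sup_{X\in\mathcal X}\mathbb E[X^2\,1\{X>x_0\}]\le1 .$$
The error may have any law with mean zero, covariance at most $\Sigma$, and $|\varepsilon|_\Sigma$ distributed according to a member of $\mathcal X$. Write $r_d^{\mathcal X}$ for the worst-case risk over these laws, $\theta$, and $b\in B\mathcal C$.

Examples include moment bounds of order above two and exponential tail bounds. Linear estimators still have risk $\alpha+B^2\beta$, because $\varepsilon=\pm\Sigma a/\sqrt{\alpha(a)}$ is allowed. In this section we keep EV's benchmark $R^*$ and define
$$\mathcal R^{\mathcal X}(d)=\inf_\delta\sup_{B\ge0}\frac{r_d^{\mathcal X}(\delta,B)}{R^*(B)} .$$

The solution involves two quantities. The first is the regret of a researcher who learns $B$ after choosing the design:
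$$Q(d)=\sup_{B\ge0}L_d(B)/R^*(B).$$
By EV's Theorem 2, this is their audience regret. The second measures the cost of not knowing $B$ when estimating.

**Definition 2 (Tail regret).** For $x,B\ge0$ let
$$m(x,B)=\inf_{a\in\mathcal A_d}\big\{x\sqrt{\alpha(a)}+B\sqrt{\beta(a)}\big\},\qquad
f_R(x)=\sup_{B\ge0}\Big(m(x,B)-\sqrt{R\,R^*(B)}\Big)_+ ,$$
$$\rho(d)=\inf\Big\{R>0:\ \sup_{X\in\mathcal X}\mathbb E[f_R(X)^2]\le R\alpha^\star\Big\}.$$

An error of length $x$ can look exactly like a bias. An estimator with regret $R$ must respond to some such error by at least $f_R(x)$. The definition of $\rho$ requires these responses to be affordable when there is no bias.

**Theorem 2.** *Consider Setting 2, with the remaining conditions of Assumption 1 and $\mathcal C$ symmetric. Then $\mathcal R^{\mathcal X}(d)\ge Q(d)/4$. Suppose $Q(d)<\infty$, and write $A=(2+x_0^2)Q(d)$ and $\rho=\rho(d)$.*

*(i) If $\rho>A$, then*
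$$\rho\ \le\ \mathcal R^{\mathcal X}(d)\ \le\ \rho\,\big\{1+3(A/\rho)^{1/3}\big\}^2 .$$

*(ii) If $\rho\le A$, then $\mathcal R^{\mathcal X}(d)\le16A$.*

*Proof.* See Appendix A.3. ∎

The optimal regret thus has order $\max\{\rho,Q\}$, with constants depending only on $x_0$. It equals $(1+o(1))\rho$ along any sequence of problems with $\rho/A\to\infty$. We do not determine the exact constant when $\rho/A$ stays bounded.

**Corollary 1 (Moment bounds).** *Let the tail restriction be $\mathbb E|\varepsilon|_\Sigma^k\le\kappa^k$, with $k>2$ and $\kappa\ge1$. Theorem 2 holds with $x_0=\kappa^{k/(k-2)}$ and with $\rho$ replaced by*
$$\rho_k(d)=\sup_{x,B\ge0}\ \inf_{a\in\mathcal A_d}\left(\frac{x\sqrt{\alpha(a)}+B\sqrt{\beta(a)}}{(x/\kappa)^{k/2}\sqrt{\alpha^\star}+\sqrt{R^*(B)}}\right)^{2}. \tag{4}$$
*Let $a_\infty$ minimize $\beta$ over $\mathcal A_d$, and put $\Gamma=\alpha(a_\infty)/\alpha^\star$ and $c_k=\frac2k(\frac k2-1)^{1-2/k}$. Then*
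$$\sqrt{\rho_k(d)}\le\sqrt{Q(d)}+c_k\,\kappa\,\Gamma^{1/k}\,Q(d)^{1/2-1/k}. \tag{5}$$

*Proof.* See Appendix A.4. ∎

At $k=2$ and $\kappa=1$, expression (4) equals the right side of (3), as Appendix A.5 verifies. EV's formula is therefore the endpoint of this family.

**Remark 3 (Optimization).** By the dual formula (9) in the appendix, $\rho_k(d)\le R$ holds exactly when
$$\omega^\top\theta\le\sqrt{R\alpha^\star}\,\big(|\Lambda\theta+\bar b|_\Sigma/\kappa\big)^{k/2}+\sqrt{R\,R^*(B)}$$
for all $\theta$, $B$ and $b\in B\mathcal C$. Each constraint is a lower bound on a linear function of $\Sigma^{-1}$. For a fixed set of experiments, $\rho_k$ is therefore quasi-convex in the precision matrix, and hence in the sample sizes of independent arms.

## 5 Extensions

### 5.1 Bounded bias and bounded kurtosis

Theorem 1 does not require extreme tails when the bias is moderate. Suppose $B\le\bar B$ is known, and let
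$$M=\max_{b\in\bar B\mathcal C}\min_\theta|\Lambda\theta+\bar b|_\Sigma .$$
Here $M^2$ is the largest possible noncentrality of the overidentification statistic.

**Theorem 3.** *Let Assumption 1 hold with $\mathcal C$ symmetric. Restrict $\mathcal P_d$ to laws with $\mathbb E(q^\top\varepsilon)^4\le K(q^\top\Sigma q)^2$ for all $q$. If $K\ge\max\{3,2+2M^2\}$, the domination in Theorem 1(i) holds simultaneously for all $B\in[0,\bar B]$.*

*Proof.* See Appendix A.2. ∎

If this condition holds for all feasible designs, EV's solution for a bounded radius (their Theorem 4) is also optimal among all estimators.

### 5.2 Sample averages

One might expect averaging to restore the gains available under normality. Without a uniform restriction on tails, it does not.

**Theorem 4.** *Fix $N\ge1$ and let $\mathcal C$ be symmetric. In Assumption 1, let $\varepsilon$ range instead over averages of $N$ i.i.d. mean-zero vectors, each with covariance at most $N\Sigma$. The smallest regret relative to $R^*$, over all functions of $S$, is the right side of (3).*

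*Proof.* See Appendix A.5. ∎

## 6 Illustrations

**Example 1 (One biased and one unbiased estimate).** Take a single design with $S_1=\theta+b+\varepsilon_1$, $S_2=\theta+\varepsilon_2$, $\tau=\theta$ and $\mathcal C=[-1,1]$. Let $\Sigma_{11}=\Sigma_{12}=1$ and $\Sigma_{22}=\Gamma>1$. Weight $w$ on $S_2$ gives $\alpha=1+w^2(\Gamma-1)$ and $\beta=(1-w)^2$. Theorem 1 gives $\mathcal R=\Gamma$.

Now impose the moment bound. As $B\to\infty$, we have $m(x,B)\to x\sqrt\Gamma$ and $R^*(B)\to\Gamma$. Hence
$$\sqrt{\rho_k}\ge\sup_x\frac{x\sqrt\Gamma}{(x/\kappa)^{k/2}+\sqrt\Gamma}=c_k\kappa\Gamma^{1/k}.$$
Since $Q=1$, Corollary 1 gives, for fixed $k$ and $\kappa$,
$$\mathcal R^{\mathcal X}=(1+o(1))\,c_k^2\kappa^2\,\Gamma^{2/k}\qquad(\Gamma\to\infty).$$
For $k=4$ the leading term is $\kappa^2\sqrt\Gamma/4$.

**Example 2 (Tails change the experiment).** Let $\tau=\theta_1+\theta_2+\theta_3$. Each $\theta_j$ has an observational estimate with unit variance, and $\mathcal C=[-1,1]^2\times[-g,g]$ with $0<g\le1$. Design $d_1$ measures $\theta_1+\theta_2$ with variance $40/g^2$. Design $d_2$ measures $\theta_2$ with unit variance. Both covariance matrices are diagonal. With weight $w$ on the experiment,
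$$\begin{aligned}
d_1:&\quad \alpha=1+2(1-w)^2+40w^2/g^2, &\beta&=(2|1-w|+g)^2,\\
d_2:&\quad \alpha=2+(1-w)^2+w^2, &\beta&=(1+|1-w|+g)^2 .
\end{aligned}$$
Thus $\alpha^\star=5/2$ and $\beta^\star=g^2>0$.

By (3), $\mathcal R(d_2)=(1+g)^2/g^2$. Under $d_1$, the bias ratio exceeds this value when $w<1/2$, and the variance ratio exceeds it when $w\ge1/2$. EV's criterion selects $d_2$.

Now fix any $k>2$ and $\kappa\ge1$. We have $L_{d_1}(B)\le3+B^2(2+g)^2\le4L_{d_2}(B)$, so $Q(d_1)\le4$. Also $Q(d_2)\ge g^{-2}$. Corollary 1 gives
$$\mathcal R^{\mathcal X}(d_1)=O(g^{-4/k}),\qquad \mathcal R^{\mathcal X}(d_2)\ge g^{-2}/4 .$$
As $g\to0$, design $d_2$ is worse by an unbounded factor, even when paired with its best nonlinear estimator.

## 7 Implications for practice

The right criterion depends on what the researcher is willing to assume about sampling errors.

- **Only the covariance matrix is credible.** Use EV's design and weights. With a symmetric bias set, no other function of the reported estimates has lower regret.
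- **The bias is at most a few standard errors.** Linear rules remain optimal under the kurtosis bound in Theorem 3.
- **Tail bounds are credible and the linear regret is large.** Compare designs using $Q$ and $\rho$. A noisy experiment that removes most of the bias can then be far better than the linear criterion suggests.

Exact solutions for vector-valued targets, and for sign restrictions under the risk $r$, remain open.

## A Proofs of main results

We use Sion's (1958) theorem in the following form. For a continuous convex-concave function on a product of convex sets, one of them compact, the infimum and supremum may be exchanged.

### A.1 Proof of Lemma 1

For a probability law $\mu$ on $\mathbb R$, let $G_\mu(z)=\int(z-y)^{-1}\mu(dy)$ for $\operatorname{Im}z>0$. Note that $\operatorname{Im}G_\mu(z)<0$. We use two published facts.

**(F1)** (Nevanlinna representation; Maassen, 1992.) A function equals $1/G_\mu$ for a compactly supported law $\mu$ with mean $c$ and variance $s>0$ if and only if it equals $z-c-sG_\xi(z)$ for a compactly supported probability law $\xi$.

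**(F2)** (Pastur, 1972; Biane, 1997.) For a compactly supported probability law $\xi$, let $\nu$ be its free convolution with the standard semicircle law. Then $\nu$ is a compactly supported probability law with $G_\nu(z)=G_\xi(z-G_\nu(z))$. It has the same mean as $\xi$, and its variance is larger by one.

*Step 1 (construction).* Let $\mu$ be the law of $X$. By (F1), write $1/G_\mu(z)=z-sG_\xi(z)$, and take $\nu$ from (F2). By (F1) again, for each $x$ there is a compactly supported law $\mu_x$ with mean $x$, variance one, and
$$G_{\mu_x}(z)=\frac1{z-x-G_\nu(z)} .$$
Given $X=x$, draw $Y$ from $\mu_x$. This gives the first two identities.

*Step 2 (posterior mean).* Fix $z$ and put $w=z-G_\nu(z)$, so that $\operatorname{Im}w>0$. Then $\mathbb E[(z-Y)^{-1}\mid X]=(w-X)^{-1}$. Consequently,
$$\mathbb E\frac{X}{z-Y}=wG_\mu(w)-1=sG_\xi(w)G_\mu(w)=sG_\nu(z)G_\mu(w),$$
$$\mathbb E\frac{Y-X}{z-Y}=\mathbb E\left[\frac{z-X}{w-X}-1\right]=(z-w)G_\mu(w)=G_\nu(z)G_\mu(w).$$
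The finite real signed measure $F\mapsto\mathbb E[\{X-s(Y-X)\}1\{Y\in F\}]$ therefore has zero Cauchy transform. By Stieltjes inversion it vanishes. Hence $(1+s)\mathbb E[X\mid Y]=sY$.

*Step 3 (fourth moment).* For any pair $(\mu,\xi)$ related as in (F1), expansion at infinity gives
$$\int(y-c)^3d\mu=s\int(y-c)\,d\xi,\qquad\int(y-c)^4d\mu=s^2+s\int(y-c)^2d\xi .$$
If $X$ is symmetric and $|X|\le M$, then $\xi$ has mean zero and second moment at most $\mathbb E[X^4]/s\le M^2$. Applying the second identity to the pair $(\mu_x,\nu)$ gives
$$\int(y-x)^4d\mu_x=1+\int(y-x)^2d\nu\le1+x^2+(M^2+1)\le2+2M^2.\qquad∎$$

### A.2 Proof of Theorems 1 and 3

Fix $d$ and $\delta$, and first suppose $\mathcal C$ is symmetric.

*Step 1 (canonical form).* Multiply $S$ by $\Sigma^{-1/2}$ and rotate so that the first $p$ coordinates span the column space of $\Sigma^{-1/2}\Lambda$. The data become
$$U=\eta+\varepsilon_1\in\mathbb R^p,\qquad V=Hb+\varepsilon_2\in\mathbb R^{n-p},$$
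where $H$ is known and $(\varepsilon_1,\varepsilon_2)$ has mean zero and identity covariance. The map $(\theta,b)\mapsto(\eta,b)$ is a linear bijection, so $\tau=g^\top\eta+\ell^\top b$ for known vectors $g$ and $\ell$.

The linear estimators are exactly $g^\top U+v^\top V$ with $v\in\mathbb R^{n-p}$. They have
$$\alpha=|g|^2+|v|^2,\qquad\beta=\max_{u\in\mathcal C}(\ell^\top u-v^\top Hu)^2 .$$

*Step 2 (hardest direction).* For $t\ge0$ define $D\ge0$ by
$$D^2=\max_{u\in\mathcal C}\frac{t(\ell^\top u)^2}{1+t|Hu|^2},$$
and let $u_0$ attain the maximum. For each $u\in\mathcal C$,
$$\min_{v_0^2+|v|^2\le D^2}\big\{\sqrt t(\ell^\top u-v^\top Hu)-v_0\big\}=\sqrt t\,\ell^\top u-D\sqrt{1+t|Hu|^2}\le0 .$$
By Sion's theorem, one pair $(v_0,v)$ in this ball satisfies $\sqrt t(\ell^\top u-v^\top Hu)\le v_0$ for all $u\in\mathcal C$. Symmetry gives $t\beta\le v_0^2$ for this $v$. Hence
$$\min_{a\in\mathcal A_d}\{\alpha(a)+t\beta(a)\}\le|g|^2+D^2. \tag{6}$$

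*Step 3 (averages over radii).* Take distinct radii $B_1,\dots,B_J$ and weights $w_j\ge0$ summing to one. Put $t=\sum_jw_jB_j^2$. We claim that
$$\sum_jw_j\,r_d(\delta,B_j)\ge|g|^2+D^2. \tag{7}$$

Let $Z$ equal $B_j$ with probability $w_j$, multiplied by an independent fair sign. Set $b=Zu_0$. Draw $\eta\sim\mathcal N(0,T^2I)$ and $\varepsilon_1\sim\mathcal N(0,I)$ independently of each other and of all remaining variables. We choose $\varepsilon_2$ in two cases.

If $t|Hu_0|^2=0$, let $\varepsilon_2$ be an independent standard normal vector. Then $V$ is independent of $b$. The Bayes risk for estimating $\ell^\top b$ is $t(\ell^\top u_0)^2=D^2$.

Otherwise, put $e=Hu_0/|Hu_0|$ and $X=|Hu_0|Z$, which has variance $s=t|Hu_0|^2$. Take $Y$ from Lemma 1 and an independent standard normal vector $W$. Set
$$\varepsilon_2=(Y-X)e+(I-ee^\top)W,\qquad\text{so that}\qquad V=Ye+(I-ee^\top)W .$$
Given $b$, the vector $\varepsilon_2$ has mean zero and identity covariance. Moreover $\mathbb E[X\mid V]=sY/(1+s)$, with mean-squared error $s/(1+s)$. Since $\ell^\top b=(\ell^\top u_0/|Hu_0|)X$, the Bayes risk for $\ell^\top b$ is again $D^2$.

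In both cases, the conditional law of $\varepsilon$ given $(\theta,b)$ lies in $\mathcal P_d$. Also $b\in B_j\mathcal C$ when $|Z|=B_j$. The left side of (7) is therefore at least the Bayes risk for $\tau$. Because $(\eta,U)$ is independent of $(b,V)$, that risk is $|g|^2T^2/(1+T^2)+D^2$. Letting $T\to\infty$ proves (7).

*Step 4 (one rule for all radii).* If $r_d(\delta,B)=\infty$ for all $B$, there is nothing to prove. Otherwise, for each $B$ with finite risk define the compact set
$$\mathcal K_B=\{a\in\mathcal A_d:\alpha(a)+B^2\beta(a)\le r_d(\delta,B)\}.$$
For finitely many such radii, Sion's theorem and (6)–(7) give
$$\begin{aligned}
&\inf_a\max_j\{\alpha(a)+B_j^2\beta(a)-r_d(\delta,B_j)\}\\
&\qquad=\sup_w\inf_a\sum_jw_j\{\alpha(a)+B_j^2\beta(a)-r_d(\delta,B_j)\}\le0 .
\end{aligned}$$
The first infimum is attained because $\alpha$ is coercive. The sets $\mathcal K_B$ thus have the finite intersection property, and so have a common point. This proves (i).

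*Step 5 (regret).* By (i), $\inf_\delta r_d(\delta,B)=L_d(B)$ for every design. The oracle risk is therefore $R^*(B)$. Again by (i), each estimator has regret at least that of some linear estimator. Equation (2) now gives (3). The minimum, possibly infinite, is attained because the objective is lower semicontinuous and coercive.

*Step 6 (prior classes).* For general $\mathcal C$, let $\mathcal C'$ be the convex hull of $\mathcal C\cup-\mathcal C$. This set is symmetric and gives the same function $\beta$. The class $\Pi_B$ contains the point mass at every $(\theta,b)$ with $b\in B\mathcal C'$. Hence $r_d^\Pi$ is at least the risk $r_d$ computed with $\mathcal C'$, which proves (i) for $r^\Pi$. Step 5 then applies unchanged.

*Step 7 (kurtosis).* If all $B_j\le\bar B$, then $|X|\le\bar B\max_{u\in\mathcal C}|Hu|=M$ in Step 3. In the first case of that step the errors are normal. In the second, given the parameters, every standardized linear combination of the errors has the law of
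$$\lambda(Y-X)+\sqrt{1-\lambda^2}\,W_0,$$
where $|\lambda|\le1$ and $W_0$ is an independent standard normal variable. By Lemma 1, its fourth moment is
$$3+\lambda^4\big(\mathbb E[(Y-X)^4\mid X]-3\big)\le\max\{3,2+2M^2\}.$$
Steps 3 and 4 therefore hold on $[0,\bar B]$ for the restricted class. This proves Theorem 3. ∎

### A.3 Proof of Theorem 2

Write $Q=Q(d)$. For a given $R$, let $h(B)=\sqrt{R\,R^*(B)}$. This function is nondecreasing, and $h(0)^2=R\alpha^\star$.

*Step 1 (properties of $m$).* The function $m$ is concave, positively homogeneous, and nondecreasing in each argument. By the definitions and Cauchy–Schwarz,
$$L_d(B)\le m(1,B)^2,\qquad m(x,B)^2\le(1+x^2)\,Q\,R^*(B). \tag{8}$$

The quantity $x\sqrt{\alpha(a)}+B\sqrt{\beta(a)}$ is the maximum of $a^\top(y-\bar b)$ over $|y|_\Sigma\le x$ and $b\in B\mathcal C$. The infimum of $a^\top(y-\bar b)$ over $\mathcal A_d$ is $\omega^\top\theta$ if $y-\bar b=\Lambda\theta$ for some $\theta$, and is $-\infty$ otherwise. Sion's theorem gives
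$$m(x,B)=\max\{\omega^\top\theta:\ |\Lambda\theta+\bar b|_\Sigma\le x,\ b\in B\mathcal C\}. \tag{9}$$

The seminorm $\sqrt\beta$ attains its minimum on the affine space $\mathcal A_d$ at some $a_\infty$. We have $0\le m(x,B)-m(0,B)\le x\sqrt{\alpha(a_\infty)}$. By concavity, $m(\cdot,B)$ is Lipschitz with constant $\sqrt{\alpha(a_\infty)}$ for every $B$. For $R\ge Q$, (8) gives $f_R(0)=0$, so $f_R$ is finite and Lipschitz with the same constant. In particular, $\rho$ is finite when $Q$ is.

Finally,
$$m(x+x',B+B')\le m(x\vee x',B\vee B')+m(x,B)+m(x',B'). \tag{10}$$
To see this, assume $x\ge x'$. If $B\ge B'$, the left side is at most $2m(x,B)$. Otherwise put $c=\max\{x'/x,B/B'\}\le1$, reading $x'/x$ as zero if $x=0$. The left side is at most
$$(1+c)\,m(x,B')=m(x,B')+m(cx,cB').$$
The last term is at most $m(x',B')$ if $c=x'/x$, and at most $m(x,B)$ if $c=B/B'$.

*Step 2 (lower bounds).* Suppose $\delta$ has regret at most $R$. Zero error is allowed, so $|\delta(\Lambda\theta+\bar b)-\omega^\top\theta|\le h(B)$ whenever $b\in B\mathcal C$. Apply this to a maximizer in (9) and to its negative. For each $(x,B)$ we obtain $y$ with
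$$|y|_\Sigma\le x,\qquad\min\{|\delta(y)|,|\delta(-y)|\}\ge m(x,B)-h(B). \tag{11}$$

Take $x=1$, $(\theta,b)=0$, and $\varepsilon=\pm y$ with equal probabilities. This error law is allowed, so $m(1,B)-h(B)\le h(0)$. By (8), $L_d(B)\le4h(B)^2$. Hence $\mathcal R^{\mathcal X}(d)\ge Q/4$.

Now suppose also that $R\ge A$. By (8), $f_R$ vanishes on $[0,x_0]$. Fix $X\in\mathcal X$, $c\in(0,1)$, and a finitely valued $X'$ with $0\le X'\le X1\{X>x_0\}$. For each value $x$ of $X'$, (11) gives $y_x$ with $|y_x|_\Sigma\le x$ and $|\delta(\pm y_x)|\ge cf_R(x)$.

Let $\varepsilon=\pm y_{X'}$, with an independent fair sign. This error has mean zero and satisfies $|\varepsilon|_\Sigma\le X$. Its covariance is at most $\Sigma$ because $\mathbb E|\varepsilon|_\Sigma^2\le1$. The risk bound at $(\theta,b)=0$ gives
$$c^2\,\mathbb E[f_R(X')^2]\le R\alpha^\star .$$
Let $X'\uparrow X1\{X>x_0\}$ and $c\uparrow1$. Monotone convergence gives $\mathbb E[f_R(X)^2]\le R\alpha^\star$, so $\rho\le R$. Therefore $\rho\le\max\{\mathcal R^{\mathcal X}(d),A\}$, which proves the lower bound in (i).

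*Step 3 (an estimator).* Fix $R>\max\{\rho,A\}$ and put $\gamma=(A/R)^{1/3}<1$. Define
$$\psi(B)=h(B)\,1\{\gamma h(B)>h(0)\},\qquad\varphi(x)=\max\Big\{f_R(x),\ \gamma^{-1}h(0)\sqrt{(1+x^2)Q/R}\Big\}.$$
Then $m(x,B)\le\varphi(x)+\psi(B)$. This follows from the definition of $f_R$ if $\gamma h(B)>h(0)$, and from (8) otherwise. Put $e(x,B)=\varphi(x)+\psi(B)+m(x,B)$. By (10),
$$m(x+x',B+B')\le e(x,B)+e(x',B'). \tag{12}$$

Define
$$\delta(y)=\sup_{\theta,\ B\ge0,\ b\in B\mathcal C}\big\{\omega^\top\theta-e\big(|y-\Lambda\theta-\bar b|_\Sigma,B\big)\big\}.$$
Consider two triples $(\theta,B,b)$ and $(\theta',B',b')$ with residual lengths $x$ and $x'$ at $y$. Symmetry and convexity give $b-b'\in(B+B')\mathcal C$. By the triangle inequality, (9) and (12),
$$\omega^\top\theta-e(x,B)\le\omega^\top\theta'+e(x',B').$$
So $\delta$ is finite. It is measurable, being a supremum of continuous functions. Using the true parameters first as one triple and then as the other yields
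$$|\delta(S)-\tau|\le e(|\varepsilon|_\Sigma,B)\qquad\text{whenever }b\in B\mathcal C .$$

*Step 4 (its risk).* Let $X=|\varepsilon|_\Sigma$. Setting 2 gives $\mathbb E[1+X^2]\le2+x_0^2$. Since $R>\rho$, we have $\mathbb E[f_R(X)^2]\le h(0)^2$. Together with (8), these give
$$\mathbb E[\varphi(X)^2]\le(1+\gamma)h(0)^2,\qquad\mathbb E[m(X,B)^2]\le\gamma^3h(B)^2 .$$
By Minkowski's inequality,
$$\sqrt{r_d^{\mathcal X}(\delta,B)}\le\sqrt{1+\gamma}\,h(0)+\psi(B)+\gamma^{3/2}h(B).$$
If $\psi(B)=0$, use $h(0)\le h(B)$. Otherwise use $h(0)<\gamma h(B)$. In both cases the right side is at most $(1+3\gamma)h(B)$. Letting $R\downarrow\max\{\rho,A\}$ proves both upper bounds. ∎

### A.4 Proof of Corollary 1

*Step 1 (the formula).* We have $\mathbb E[X^21\{X>x_0\}]\le\kappa^kx_0^{2-k}=1$, so Setting 2 applies. For $R\ge A$, the function $f_R$ vanishes on $[0,x_0]$, which contains $[0,\kappa]$. Therefore
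$$\sup_{X\in\mathcal X}\mathbb E[f_R(X)^2]=\sup_{x\ge\kappa}(\kappa/x)^kf_R(x)^2 .$$
The moment bound gives the inequality "$\le$". The laws on $\{0,x\}$ with mass $(\kappa/x)^k$ at $x$ give the reverse.

This supremum is at most $R\alpha^\star$ exactly when $m(x,B)\le h(B)+h(0)(x/\kappa)^{k/2}$ for all $x$ and $B$. That is the condition $R\ge\rho_k$. Hence $\max\{\rho,A\}=\max\{\rho_k,A\}$, which proves the first claim.

*Step 2 (the upper bound).* Put $H_B=\sqrt{R^*(B)}$. Evaluate the infimum defining $m$ at $a_\infty$ and at the minimizer defining $L_d(B)$. Both have $B\sqrt\beta\le\sqrt QH_B$, so
$$\begin{aligned}
m(x,B)&\le\sqrt QH_B+x\min\{\sqrt\Gamma H_0,\sqrt QH_B\}\\
&\le\sqrt QH_B+\Gamma^{1/k}Q^{1/2-1/k}\,xH_0^{2/k}H_B^{1-2/k}.
\end{aligned}$$
Differentiation shows that
$$\sup_{x\ge0}\frac{xH_0^{2/k}H_B^{1-2/k}}{(x/\kappa)^{k/2}H_0+H_B}=c_k\kappa .$$
Substituting into (4) proves (5). ∎

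### A.5 Proof of Theorem 4

Linear estimators have the same risk as in Setting 1, so (2) gives the upper bound. For the lower bound, suppose $\delta$ has regret at most $R$.

*Step 1 (one unusual observation).* Zero error is allowed, so (11) holds. Fix $x>1$ and $B$, and take the corresponding $y$. Let each of the $N$ summands equal $Ny$ or $-Ny$ with probability $1/(2Nx^2)$ each, and zero otherwise. Its covariance is $Nyy^\top/x^2\preceq N\Sigma$.

With probability at least $x^{-2}(1-x^{-2})$, exactly one summand is nonzero, and then $\varepsilon=\pm y$. The risk bound at $(\theta,b)=0$ gives
$$m(x,B)\le h(B)+\frac{x\,h(0)}{\sqrt{1-x^{-2}}} .$$

*Step 2 (rescaling).* Replace $(x,B)$ by $(\lambda x,\lambda B)$, divide by $\lambda$, and let $\lambda\to\infty$. By homogeneity and (1),
$$m(x,B)\le x\sqrt{R\alpha^\star}+B\sqrt{R\beta^\star} \tag{13}$$
for all $x>0$ and $B\ge0$. Monotonicity extends this to $x=0$.

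*Step 3 (a linear rule).* Apply Sion's theorem on the segment $x+B=1$. Inequality (13) is equivalent to
$$\min_{a\in\mathcal A_d}\max\big\{\sqrt{\alpha(a)}-\sqrt{R\alpha^\star},\ \sqrt{\beta(a)}-\sqrt{R\beta^\star}\big\}\le0,$$
where the minimum is attained by coercivity. This says that $R$ is at least the right side of (3), which proves the theorem.

Finally, consider (4) at $k=2$ and $\kappa=1$. It is at most $R$ exactly when $m(x,B)\le xh(0)+h(B)$ for all $x$ and $B$. By (1) and the rescaling in Step 2, this is equivalent to (13). So (4) equals the right side of (3) in that case. ∎
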